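# A Sharp Depth Threshold for the Pseudo-Boolean Encoding of Tree Ensembles that Ignore a Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity verification asks whether a tree ensemble can change its decision when only some designated features change. Ahmad et al. (2025) encode this question as pseudo-Boolean constraints, whose refutation certifies that the model is not sensitive. We study the length of cutting planes refutations in a very favourable case: the trees test the sensitive feature, but their total score does not depend on it. At any fixed depth, this can be checked directly in polynomial time.

We determine the depth up to which the encoding has short refutations in this case. Consider $m$ trees, one Boolean sensitive feature, and precision high enough to absorb rounding. Up to depth four, there is always a refutation with $O(m)$ cuts. At depth five, $2^{m^{1/6-o(1)}}$ cuts can be necessary, for every fixed confidence gap and every precision. If the sensitive set is unrestricted, the threshold lies between depths three and four. These bounds use no complexity assumption. We also show that padding such an ensemble with trees that always output zero restores linear-length refutations at every fixed depth.

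## 1 Introduction

Additive tree ensembles are standard models for tabular data, and are often used where a decision should not depend on a protected attribute. Checking such a requirement means reasoning about all the trees together. Exact verifiers usually delegate this to a solver, through mixed-integer programming (Kantchelian et al., 2016), SMT (Ignatiev et al., 2020) or pseudo-Boolean constraints (Ahmad et al., 2025).

Ahmad et al. (2025) showed that sensitivity to one feature is NP-hard for trees of depth three. They also introduced a confidence gap $p$ and an encoding with tunable precision $\alpha$, and attributed its good performance to the arithmetic reasoning of pseudo-Boolean solvers. Varshney et al. (2026) extended NP-hardness to depth one, by reduction from subset sum, and gave a faster mixed-integer formulation. These hardness results apply to every method alike, so they do not tell us which easy instances a particular encoding makes hard.

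In this paper, we examine the encoding through cutting planes, the proof system underlying pseudo-Boolean reasoning. We call an ensemble *invariant* if changing the sensitive features never changes its real-valued score. This happens, for instance, when trees are added to cancel the effect of a protected attribute. We ask three questions. Does the encoding of an invariant ensemble always have a short refutation? If it does not, at which depth does it first fail? And can it be repaired?

The answers depend on which products of guards the encoding has variables for. At small depth, the missing products interact only in pairs, and a proof can follow them through a graph. One level deeper, they can express a counting argument about perfect matchings for which cutting planes has no short proof. For ensembles of $m$ trees, our contributions are as follows.

1. We construct depth-five ensembles, invariant in one feature, whose encodings need refutations of length $2^{m^{1/6-o(1)}}$. This holds for every fixed $p$ and every $\alpha$, even if all valid inequalities on groups of up to $m^{1/6-o(1)}$ trees are added. When all features are sensitive, depth four suffices.
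2. We show that both depths are optimal, provided $\alpha$ is large enough to absorb rounding. Every invariant ensemble of depth three has a linear-length refutation. At depth four, the length is polynomial for a fixed number of sensitive features, and linear if these are Boolean.
3. Under the same condition on $\alpha$, we give a padding that yields linear-length refutations for invariant ensembles of any fixed depth.

These are asymptotic results about the existence of proofs. The hard ensembles are constructed rather than trained, and we do not claim that a given solver finds the short proofs.

**Other related work** Pudlák (1997) proved the first exponential lower bound for unrestricted cutting planes. The closest earlier results are those of Garg et al. (2020) and Göös et al. (2019), which give formulas that have low-degree algebraic refutations but are hard for cutting planes. They suggest that hard invariant ensembles should exist at some depth. Our contribution is to find the exact depth, which needs both a shallow construction and an upper bound for all shallower ensembles. Our lower bound rests on the matching sunflower lemma of Cavalar et al. (2025). We apply it through Razborov's (1985) approximation method, treating real thresholds in the manner of Pudlák and of Garg et al., and claim no novelty for that method. The padding uses the product variables of Sherali & Adams (1990).

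## 2 Preliminaries

**Tree ensembles** An internal node $\nu$ of a decision tree has a guard $f<v$ and children $\nu.yes$ and $\nu.no$. A leaf has a real value $\nu.val$. The depth is the largest number of guards on a path. An ensemble $c=\{T_1,\dots,T_m\}$ over features $\mathcal F$ has score $c(x)=\sum_iT_i(x)$. A feature is Boolean if its only guard is $f<1/2$, and we then treat it as $0/1$-valued.

For $0\le p<1/2$, put $\delta=\ln\frac{0.5+p}{0.5-p}$. The ensemble is $(p,F)$-sensitive if there are inputs $x,x'$ that agree outside $F\subseteq\mathcal F$ and satisfy $c(x)\ge\delta$ and $c(x')\le-\delta$.

**The encoding** Let feature $f$ have $k_f$ thresholds, in increasing order. For each copy $q\in\{1,2\}$, the *bit* $b_{qfj}$ says that $f$ is below its $j$th threshold, and the *node variable* $t_{q\nu}$ says that $\nu$ is visited. For a positive integer $\alpha$, the system $\mathrm{Enc}(c,F,p,\alpha)$ of Ahmad et al. (2025) bounds each variable between $0$ and $1$ and imposes

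$$b_{qfj}\le b_{qf(j+1)},\tag{1}$$

$$b_{1fj}=b_{2fj}\quad\text{for } f\notin F,\tag{2}$$

$$t_{q\nu}=1\quad\text{for each root }\nu,\tag{3}$$

$$t_{q,\nu.yes}\ge t_{q\nu}+b-1,\qquad t_{q,\nu.no}\ge t_{q\nu}-b,\tag{4}$$

$$\sum_{\nu\text{ leaf of }T_i}t_{q\nu}=1\quad\text{for each } i,\tag{5}$$

$$\sum_{\nu\text{ leaf}}\lceil\alpha\,\nu.val\rceil\, t_{1\nu}\ge\lfloor\alpha\delta\rfloor+1,\qquad\sum_{\nu\text{ leaf}}\lfloor\alpha\,\nu.val\rfloor\, t_{2\nu}\le-\lfloor\alpha\delta\rfloor-1.\tag{6}$$

In (4), $b$ is the bit for the guard of $\nu$ in copy $q$. We always include (5), which they list as optional, and we scale both sums in (6) by $\alpha$.

An assignment is *honest* if it describes the runs of the trees on two inputs that agree outside $F$. The integer solutions of (1)–(5) are exactly the honest assignments. Indeed, (3) and (4) switch on the true path, and any other active node would switch on a second leaf, violating (5).

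An inequality is *$w$-local* if all honest assignments satisfy it and its node variables come from at most $w$ trees. It may use both copies and any bits. The bounds and constraints (1)–(5) are $1$-local.

**Cutting planes** A *step*, or cut, combines given or previously derived inequalities $A_i\ge v_i$ with rational multipliers $\lambda_i\ge0$, such that $A=\sum_i\lambda_iA_i$ has integer coefficients. It concludes $A\ge v$ for an integer $v\le\lceil\sum_i\lambda_iv_i\rceil$. An equation stands for two inequalities. A *refutation* derives $0\ge1$, and its *length* is its number of steps (Cook et al., 1987).

We use Chvátal's (1973) theorem in the following form. If a bounded system of integer inequalities has an integer solution, then every integer inequality satisfied by all its integer solutions can be derived from it. We also use a standard fact about branching (see Cook et al., 1987; Fleming et al., 2021).

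**Lemma 1.** Let a system contain $b\ge0$. If adding $b\le0$ gives a refutation of length $s_0$, and adding $b\ge1$ gives one of length $s_1$, then the system has a refutation of length at most $s_0+s_1+1$.

*Proof.* Replace each inequality $A\ge v$ in the first refutation by $A+\Lambda b\ge v$, for a suitable integer $\Lambda\ge0$. Original constraints take $\Lambda=0$. The hypothesis $-b\ge0$ takes $\Lambda=1$ and disappears. Each step keeps its multipliers and adds a multiple of $b\ge0$ to make the new $\Lambda$ a positive integer. We reach $\Lambda b\ge1$, derive $b\ge1$, and append the second refutation. □

Thus lower bounds on length also apply to solvers that combine these cuts with branching on variables.

## 3 Invariant Ensembles: Modeling and Hardness

**Definition 3.1.** An ensemble $c$ is *$F$-invariant* if $c(x)=c(x')$ whenever $x$ and $x'$ agree outside $F$.

For example, two trees computing $zy$ and $(1-z)y$ form a $\{z\}$-invariant ensemble, although each depends on $z$. An $F$-invariant ensemble is not $(p,F)$-sensitive for any $p>0$.

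Invariance is easy to test. Call a product of bits from distinct features a *monomial*. For each feature, its bits and the constant $1$ are linearly independent functions. Since features vary independently, so are all monomials. Hence the score has a unique expansion in monomials, and $c$ is $F$-invariant exactly when this expansion contains no bit of $F$. At fixed depth, it is found by collecting $O(m)$ terms. Nevertheless, the encoding can be very hard to refute.

**Theorem 1.** Fix $0\le p<1/2$. For infinitely many $m$, there is a $\{z\}$-invariant ensemble $c$ of $m$ trees of depth at most five, with Boolean features and integer leaves of magnitude $O(1+\delta)$, such that the following holds for some
$$w=\Theta\big(m^{1/6}/\log^{2/3}m\big).$$
For every positive integer $\alpha$, the system $\mathrm{Enc}(c,\{z\},p,\alpha)$ is unsatisfiable, but every refutation has length $2^{\Omega(w)}$. This remains true after adding all $w$-local inequalities.

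We first state the tool used in the proof. Consider the complete bipartite graph with sides $U,V$ of size $n$. Put $\eta_v=1$ on $U$ and $\eta_v=-1$ on $V$, and define a set of colourings
$$\Omega=\Big\{a\in\{0,1\}^{U\cup V}:\ \sum_v\eta_va_v=1\Big\}.$$
Under each $a\in\Omega$, every perfect matching has a bichromatic edge. Let $w=\lfloor\gamma(n/\log^2n)^{1/3}\rfloor$, where $\gamma>0$ is a small absolute constant.

**Lemma 2.** Suppose an ensemble has $O(n^3)$ nodes and contains a distinct tree $E_e$ for each edge $e$. Suppose that for every perfect matching $M$ and every $a\in\Omega$ there is a $0/1$ assignment $\rho(M,a)$ to its encoding such that:

- (a) each variable's value is a function of $M$ alone or of $a$ alone;
- (b) $\rho(M,a)$ satisfies (6);
- (c) $\rho(M,a)$ differs from some honest assignment only on node variables of trees $E_e$ for which $e\in M$ is bichromatic under $a$.

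Then every refutation of the encoding, with all $w$-local inequalities added, has length $2^{\Omega(w)}$.

We prove the lemma in Appendix A.1. The remaining task is to obtain (a)–(c) from shallow trees whose dependence on $z$ cancels on *every* input.

*Proof of Theorem 1.* Number the edges at each vertex $v$ as $e(v,1),\dots,e(v,n)$. Introduce Boolean features $a_v$ for the vertices, $y_e$ for the edges, and $s_{v,j}$ for $1\le j<n$. Define the constants $s_{v,0}=0$ and $s_{v,n}=1$. We build three kinds of trees.

- For each vertex $v$, a stump computes $A_v=\eta_va_v$.
- For each vertex $v$ and $1\le j\le n$, a tree computes
$$B_{v,j}=\eta_va_v\,\big(y_{e(v,j)}+s_{v,j-1}-s_{v,j}\big).$$
It first tests the features in the bracket. If the bracket is zero, it returns $0$ at once. Otherwise it tests $a_v$.
- For each edge $e=uv$, with $u\in U$ and $v\in V$, a tree computes $E_e=(a_v-a_u)y_e$. It first tests $a_u$ and $a_v$. If they agree, it returns $0$ at once. Otherwise it tests $y_e$.

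**Claim.** These trees sum to zero on every input.

*Proof (of claim).* The terms $s_{v,j}$ telescope, so
$$A_v+\sum_jB_{v,j}=\eta_va_v\sum_{e\ni v}y_e.$$
Summing over all vertices gives $\sum_{uv}(a_u-a_v)y_{uv}$, which equals $-\sum_eE_e$. This proves the claim.

Let $\theta=\lfloor\delta\rfloor+1$. Multiply all leaves by $2\theta$. Give each tree a new root that tests $z$, returns $0$ if $z=0$, and otherwise runs the old tree. Finally, add a stump $H=\theta(2h-1)$ on a new feature $h$. The resulting ensemble $c$ has $m=3n^2+2n+1$ trees of depth at most five. By the claim, $c=H$, so $c$ is $\{z\}$-invariant. No rounding occurs, and (6) would require $c(x)>0>c(x')$. The encoding is therefore unsatisfiable.

Given $M$ and $a\in\Omega$, define a pair of inputs as follows. The features $a_v$ follow the colouring, $y$ is the indicator of $M$, $s_{v,j}=\sum_{i\le j}y_{e(v,i)}$, and $h=0$. Set $z=1$ in the first copy and $z=0$ in the second. Let $\rho(M,a)$ be the honest assignment for this pair with one change: in the first copy, the node variables of every $E_e$ are set as if $y_e$ were $0$. We check the conditions of Lemma 2.

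(a) Every bit depends on $M$ alone or on $a$ alone. The node variables of $H$ and of the second copy are constant. In the first copy, those of $A_v$ and $E_e$ depend only on $a$. Since $M$ is perfect, the bracket of every $B_{v,j}$ is zero. That tree stops before testing $a_v$, so its node variables depend only on $M$.

(b) In the first copy, the selected leaves of all $B_{v,j}$ and $E_e$ have value zero. The selected leaves therefore sum to $2\theta\sum_v\eta_va_v-\theta=\theta$. In the second copy they sum to $-\theta$. Since $\alpha\theta$ is an integer greater than $\alpha\delta$, (6) holds.

(c) The change affects $E_e$ only when $y_e=1$ and the tree tests $y_e$. This means that $e\in M$ and $a_u\ne a_v$.

Lemma 2 now gives the bound, because $n=\Theta(\sqrt m)$. □

Adding unused features extends the theorem to sensitive sets of any fixed size. If all features are sensitive, we can save a level.

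**Corollary 1.** For $F=\mathcal F$, the conclusion of Theorem 1 holds for $F$-invariant ensembles of depth at most four.

*Proof.* Omit the roots that test $z$, and replace $H$ by the constant $-\theta$. The score is then constant. Define the first copy of $\rho(M,a)$ as before, and let the second copy be the honest run on any fixed input. Conditions (a)–(c) hold for the same reasons. □

If only the decision is required to be independent of $z$, hardness starts much earlier. The following is proved in Appendix A.2.

**Corollary 2.** Fix $0\le p<1/2$. There are ensembles of $m$ trees of depth at most two, with integer leaves of magnitude $O(1+\delta)$ and everywhere negative score, for which $\mathrm{Enc}(c,\{z\},p,\alpha)$ is unsatisfiable and needs refutations of length at least $2^{m^{1/9-o(1)}}$, for every $\alpha$.

The proof of Lemma 2 allows any inference from two linear inequalities that is sound on $0/1$ points, so it also covers the saturation rule of pseudo-Boolean solvers. For $p>0$, the bound of Theorem 1 applies as well to the base formulation of Varshney et al. (2026) with their constraints on affected and unaffected leaves. That system consists of $1$-local constraints, two gap constraints satisfied by $\rho(M,a)$, and a linear consequence of these. Our bounds do not cover solvers that introduce new variables or branch on arbitrary linear forms.

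## 4 Short Refutations Below the Threshold

We now show that the depths in Theorem 1 and Corollary 1 cannot be lowered. Some condition on $\alpha$ is needed, since coarse rounding can make the encoding satisfiable. Call $\alpha$ *adequate* if $\alpha\delta\ge m$, or if $\alpha\,\nu.val$ is an integer for every leaf. The experimental setting of Ahmad et al. (2025), $p=0.15$ and $\alpha=10m$, is adequate.

**Theorem 2.** Let $c$ be an $F$-invariant ensemble of $m$ trees, with arbitrary real thresholds and leaf values, and let $\alpha$ be adequate.

1. If $c$ has depth at most three, then $\mathrm{Enc}(c,F,p,\alpha)$ has a refutation of length $O(m)$.
2. If $c$ has depth at most four, then it has a refutation of length $O(\kappa^2m)$, where $\kappa=\prod_{f\in F}(k_f+1)$.

At depth four this gives $O(m)$ for one Boolean sensitive feature, $O(m^3)$ for one real feature, and a polynomial for any fixed $|F|$.

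**Reducing to one equation** It suffices to derive equations whose real span contains
$$\Delta:=\sum_{\nu\text{ leaf}}\nu.val\,(t_{1\nu}-t_{2\nu})=0.\tag{7}$$
To see this, take a real point satisfying (5), (7) and the bounds. The first sum in (6) exceeds the second by at most $2m$, and by exactly $0$ if there is no rounding. But (6) requires a difference of at least $2\lfloor\alpha\delta\rfloor+2>2\alpha\delta$. For adequate $\alpha$, there is thus no real solution, and Farkas' lemma gives $0\ge1$ in one more step.

**Tabulating forms** Using (2), identify the two copies of each bit outside $F$. This costs one step per rewritten constraint. Regard the two copies of a feature in $F$ as different features, so that a pair of inputs becomes a single input. What follows also applies when all bits of $F$ have been fixed to constants consistent with (1).

A *form* is an affine expression with integer coefficients in the bits and node variables. Its *value* is the function it computes on honest assignments, expanded in monomials.

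Let the form $Y$ have value $P$. Let $S$ be the set of bits occurring in $P$, and let $Q=\max_{\sigma\in\{0,1\}^S}|P(\sigma)|$. Write $d_\sigma$ for the form that counts the bits of $S$ differing from $\sigma$. The *table* of $Y$ consists of the inequalities
$$-2Q\,d_\sigma\ \le\ Y-P(\sigma)\ \le\ 2Q\,d_\sigma\qquad(\sigma\in\{0,1\}^S).$$
For $0/1$ bits, the table holds exactly when $Y=P$. If $P=0$, it is simply the equation $Y=0$. We say that $Y$ is *tabulated* once its table has been derived.

**Lemma 3.** Fix a constant $D$. Each of the following can be tabulated in $O_D(1)$ steps.

1. A node variable of a tree of depth at most $D$.
2. An integer combination of $1$, of tabulated forms $Y_1,\dots,Y_r$, and of the bits occurring in their values. Here we require that $r\le D$, that each value involves at most $D$ bits, and that all coefficients in the values and in the combination have magnitude at most $D$.

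*Proof.* An order relation $b_{qfi}\le b_{qfj}$ with $i<j$ follows from (1) in one step. For part 1, take (3)–(5) for the tree, the bounds, and the order relations among its bits. For part 2, take the given tables, with the bounds and order relations for their bits, and regard each $Y_i$ as a fresh integer variable.

In both cases we have a bounded system whose integer solutions are exactly those induced by honest assignments. They all satisfy the desired table, so Chvátal's theorem derives it. Up to renaming, only finitely many systems and tables arise for each $D$. Hence the length is $O_D(1)$.

Finally, in part 2, substitute the forms $Y_i$ back. Their coefficients and constant terms are integers, so every step remains valid. □

The cost in part 2 does not depend on how many variables the forms $Y_i$ contain. A long form can therefore stand in for a short polynomial that has no variable in the encoding.

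**Deriving all cubic identities** A *literal* is $b$ or $1-b$, for a bit $b$. The next lemma is the main step.

**Lemma 4.** Let $\mathcal N$ be a set of node variables from trees of depth at most four. Suppose that:

- the value of each member is zero or a product of at most three literals;
- whenever a member's value is a product of literals on three distinct features, the product of some two of them is the value of another member.

Then in $O(|\mathcal N|)$ steps one can derive equations that span all real affine equations among $\mathcal N$ and the bits that hold on honest assignments.

*Proof.* A member of degree three has exactly one cubic monomial in its value. For each cubic monomial that occurs, choose one such member as its *representative*.

*Step 1: at most two quadratic terms.* For each non-representative $t\in\mathcal N$, we tabulate a form $Y_t$ whose value consists of at most two quadratic monomials, with coefficients $\pm1$.

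Suppose first that $t$ has degree at most two. A product of literals on one feature is the indicator of an interval. It is therefore affine in at most two bits, with coefficients $\pm1$. The value of $t$ is such an indicator, possibly multiplied by one literal on another feature. Let $Y_t$ be $t$ minus the affine part of its value.

Now suppose that $t$ has degree three. Up to sign, $t$ and its representative have values
$$(b_1-e_1)(b_2-e_2)(b_3-e_3)\quad\text{and}\quad(b_1-e_1')(b_2-e_2')(b_3-e_3'),$$
with $e_i,e_i'\in\{0,1\}$. Their difference has no cubic term, and its quadratic part is
$$(e_3'-e_3)\,b_1b_2+(e_2'-e_2)\,b_1b_3+(e_1'-e_1)\,b_2b_3.$$
By the second hypothesis, some member $t'$ of degree two has one of these three monomials as its only quadratic term, with coefficient $\pm1$. Use $t'$ to cancel that monomial from the difference, and subtract the affine part that remains. This defines $Y_t$.

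In both cases Lemma 3 tabulates $Y_t$ in $O(1)$ steps. Moreover, every member of $\mathcal N$ is, as a form, a linear combination of $1$, bits, representatives and the $Y_t$.

*Step 2: following a spanning forest.* Build a graph whose vertices are the monomials in the values of the $Y_t$. Each $Y_t$ with two monomials gives an edge between them. Choose a rooted spanning tree in each component.

For each vertex $\mu$ in a component with root $\omega$, we tabulate a form $Z_\mu$ with value $\mu-\chi_\mu\omega$, where $\chi_\mu=\pm1$. Start with $Z_\omega=0$ and $\chi_\omega=1$. If $\mu$ is joined to its parent $\mu'$ by $Y_t$ of value $\xi\mu+\xi'\mu'$, set
$$Z_\mu=\xi Y_t-\xi\xi'Z_{\mu'},\qquad\chi_\mu=-\xi\xi'\chi_{\mu'}.$$
The forms may grow along the tree, but their values never involve more than four bits. Each therefore costs $O(1)$ steps.

*Step 3: the equations.* For each $Y_t$, say with value $\sum_\mu\xi_\mu\mu$, tabulate
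$$W_t=Y_t-\sum_\mu\xi_\mu Z_\mu.$$
The monomials in the sum lie in one component. So $W_t$ has value $0$, or value $\lambda_t\omega$ for a root $\omega$ and some $\lambda_t\in\{\pm1,\pm2\}$. In the first case we have derived $W_t=0$.

For each root $\omega$ that arises in the second case, fix one corresponding member $t_\omega$. For every other $t$ corresponding to $\omega$, the form $\lambda_{t_\omega}W_t-\lambda_tW_{t_\omega}$ has value zero, and tabulating it derives that it equals zero. The total length is $O(|\mathcal N|)$.

Modulo these equations, every affine expression in $\mathcal N$ and the bits is a linear combination of

- the representatives,
- the $Z_\mu$ for non-roots $\mu$,
- the $W_{t_\omega}$, and
- the bits and $1$.

The values of these forms are linearly independent. To see this, compare in turn the coefficients of the cubic monomials, the non-root monomials, the roots, and the affine terms. An expression of value zero thus reduces to the zero combination, and so lies in the span of the derived equations. □

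*Proof of Theorem 2.* For part 1, let $\mathcal N$ contain all node variables of both copies. The parent of a depth-three node supplies the second hypothesis of Lemma 4. By invariance, $\Delta$ has value zero, so the lemma gives (7).

For part 2, branch on the bits of $F$ in both copies, skipping any bit already forced by (1) and earlier answers. There are $\kappa^2$ cases. By Lemma 1, it suffices to refute each in $O(m)$ steps.

Fix a case, derive the values of all bits of $F$, and substitute them. Let $\mathcal N$ contain the variables of those nodes whose paths have at most three guards outside $F$. Each value is zero or a product of at most three literals. If it has degree three, then all the path's conditions on $F$ hold in this case. The ancestor reached just after the second guard outside $F$ therefore has the product of the first two literals as its value. So Lemma 4 applies.

A leaf $\nu$ not represented in $\mathcal N$ has four guards outside $F$, and hence none in $F$. Thus $t_{1\nu}-t_{2\nu}$ has value zero, and Lemma 3 derives $t_{1\nu}=t_{2\nu}$. The remaining terms of $\Delta$ lie in $\mathcal N$ and have total value zero by invariance. Lemma 4 then gives (7). □

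## 5 Repairing the Encoding

In Theorem 1, the cancellation runs through the products $a_vy_e$, for which the encoding has no variables. These can be supplied without changing the verifier. Call a tree *oblivious* if it is complete and all internal nodes on a level have the same guard, as in CatBoost (Prokhorenkova et al., 2018). To *pad* an ensemble, add for each leaf an oblivious tree that tests the guards on that leaf's path and always returns $0$. At fixed depth, this preserves the score and increases the size by a constant factor.

**Theorem 3.** Fix $D$. Let $c$ be an $F$-invariant ensemble of $m$ trees of depth at most $D$, and let $\alpha$ be adequate for $c$. The encoding of the padded ensemble has a refutation of length $O_D(m)$. If all trees of $c$ are oblivious, no padding is needed.

*Proof.* Let $\mu$ be a monomial in the value of an original leaf variable. All its bits are tested by one oblivious tree, in one copy. Let $X_\mu$ be the sum of that tree's leaf variables whose paths answer yes to these tests. Then $X_\mu$ has value $\mu$. Fix one such form for each $\mu$, and tabulate it by Lemma 3.

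If an original leaf variable $t$ has value $\sum_\mu\beta_\mu\mu$, Lemma 3 now derives $t=\sum_\mu\beta_\mu X_\mu$ in $O_D(1)$ steps. Substitute these equations into $\Delta$. The coefficient of $X_\mu$ becomes the coefficient of $\mu$ in the value of $\Delta$, which is zero. This gives (7). The added trees cause no rounding error, so the refutation finishes as before. □

Each tree in Theorem 1 depends on at most five Boolean features. It can therefore be redrawn as an oblivious tree of depth at most five that computes the same function. Redrawing the trees in this way shortens the best refutation from at least $2^{m^{1/6-o(1)}}$ steps to $O(m)$.

## 6 Conclusion

For ensembles whose score ignores the sensitive features, and at adequate precision, the pseudo-Boolean encoding always has polynomial-length cutting planes refutations exactly up to depth four when the number of sensitive features is fixed. Without that restriction, this holds exactly up to depth three. Beyond these depths the difficulty comes from the choice of variables, and padding removes it.

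We do not claim that the exponent $1/6$ is optimal. It also remains open whether hardness persists when leaves are bounded and $\delta$ is a constant fraction of $m$, and whether padding helps solvers on trained models.

## A Additional Proofs

### A.1 Proof of Lemma 2

Probabilities of sets of colourings refer to a uniformly random $a\in\{0,1\}^{U\cup V}$ with an odd number of ones. For a matching $K$, let $\mathrm{Mono}(K)$ be the event that every edge of $K$ is monochromatic.

Consider a family of at least two matchings of equal size, with common intersection $K_0$. It is an *$\varepsilon$-sunflower* if, with probability at least $1-\varepsilon$, the event $\mathrm{Mono}(K\setminus K_0)$ holds for some member $K$.

**Matching sunflower lemma** (Cavalar et al., 2025, Lemma 2). There is an absolute constant $C$ such that, for $0<\varepsilon<1/2$, every family of at least $(Cj\log^2(j/\varepsilon))^j$ matchings of size $j$ contains an $\varepsilon$-sunflower.

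Let $n$ be large and put $\varepsilon=n^{-6w}$. Choose $\gamma$ so that, for $1\le j\le2w$,
$$Cj\log^2(j/\varepsilon)\le98\,Cw^3\log^2n\le n/6.\tag{8}$$

We also need the following bound, for $|K|<n$:
$$\Pr[\Omega\cap\mathrm{Mono}(K)]\ge\frac{2^{-|K|}}{n+1}.\tag{9}$$
Indeed, $\mathrm{Mono}(K)$ has probability $2^{-|K|}$. Put $n'=n-|K|$. Conditioned on this event, $\sum_v\eta_va_v$ takes each odd value $d\in[-n',n']$ with probability proportional to $\binom{2n'}{n'+d}$. There are at most $n+1$ such values, and $d=1$ is a most likely one.

**Splitting the steps** Take a refutation of length $s$. The encoding has $O(n^3)$ variables, so by Carathéodory's theorem each step needs only $O(n^3)$ premises. Writing out premises and partial sums gives a list of $L=O(n^3s)$ linear inequalities, called *lines*, ending in $0\ge1$. Each line is in (6), is $w$-local, or follows on $0/1$ points from two earlier lines. It suffices to show $L\ge2^w$, so suppose that $L<2^w$.

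For a line $\ell$ and a perfect matching $M$, define
$$\mathrm{Bad}_\ell(M)=\{a\in\Omega:\ \rho(M,a)\text{ violates }\ell\}.$$
By (a), the line takes the form $f(M)\ge g(a)$ on these assignments. Hence, for fixed $\ell$, the sets $\mathrm{Bad}_\ell(M)$ form a chain under inclusion.

**Deleting colourings** Maintain a set $R$, initially $\Omega$. Process the lines in order. For each line $\ell$, process all matchings $K$ of size at most $2w$, larger ones first.

At stage $(\ell,K)$, say that $K$ *covers* a perfect matching $M$ at $\ell$ if, for the current $R$,
$$\Pr[R\cap\mathrm{Mono}(K)\cap\mathrm{Bad}_\ell(M)]\le\varepsilon.$$
We do not require $K\subseteq M$. Then delete these intersections from $R$, simultaneously for all covered $M$. They form a chain, so the stage deletes probability at most $\varepsilon$. Two properties follow from the definition.

- (P1) If $K$ covers $M$ at $\ell$, then $R\cap\mathrm{Mono}(K)\cap\mathrm{Bad}_\ell(M)$ is empty at all times after stage $(\ell,K)$.
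- (P2) If $K$ covers $M$ at $\ell$ and $\mathrm{Bad}_\ell(M')\subseteq\mathrm{Bad}_\ell(M)$, then $K$ covers $M'$ at $\ell$.

Call $K$ *critical* for $\ell$ if it covers some $M$ at $\ell$ that no proper subset of $K$ covers at $\ell$.

**Claim.** For $1\le j\le2w$, each line has at most $(n/6)^j$ critical matchings of size $j$.

*Proof (of claim).* Otherwise, by (8), some critical matchings $K_1,\dots,K_r$ form an $\varepsilon$-sunflower. Their intersection $K_0$ is a proper subset of each. Let $M_i$ witness that $K_i$ is critical, and number them so that $\mathrm{Bad}_\ell(M_1)$ is smallest. By (P2), every $K_i$ covers $M_1$.

Stage $(\ell,K_0)$ comes after all the stages $(\ell,K_i)$. By (P1), a colouring in $R\cap\mathrm{Mono}(K_0)\cap\mathrm{Bad}_\ell(M_1)$ at that time lies in no $\mathrm{Mono}(K_i\setminus K_0)$. Such colourings have probability at most $\varepsilon$. Thus $K_0$ covers $M_1$, contradicting the choice of $M_1$. This proves the claim.

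**Choosing a matching** A uniformly random perfect matching contains a given matching of size $j$ with probability $(n-j)!/n!\le(3/n)^j$. So the probability that it contains a critical matching of size greater than $w$, for some line, is at most
$$L\sum_{j>w}(n/6)^j(3/n)^j\le L\,2^{-w}<1.$$
Fix a perfect matching $M$ that contains none. We show by induction that, at every line $\ell$, some $K\subseteq M$ with $|K|\le w$ covers $M$.

- If $\ell$ is in (6), then $\mathrm{Bad}_\ell(M)$ is empty by (b), and $K=\emptyset$ works.
- If $\ell$ is $w$-local, let $K$ consist of the edges $e\in M$ for which $\ell$ mentions a node of $E_e$. For $a\in\Omega\cap\mathrm{Mono}(K)$, condition (c) says that $\rho(M,a)$ agrees with an honest assignment on all variables of $\ell$. So $\mathrm{Mono}(K)\cap\mathrm{Bad}_\ell(M)$ is empty, and $K$ covers $M$.
- If $\ell$ follows from $\ell_1$ and $\ell_2$, then $\mathrm{Bad}_\ell(M)\subseteq\mathrm{Bad}_{\ell_1}(M)\cup\mathrm{Bad}_{\ell_2}(M)$. Take $K_1,K_2\subseteq M$ from the induction hypothesis. Their union is a matching of size at most $2w$, and by (P1) it covers $M$ at $\ell$. A minimal subset of it that covers $M$ at $\ell$ is critical, so it has size at most $w$ by the choice of $M$.

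For the last line, $\mathrm{Bad}_\ell(M)=\Omega$. By (P1), all of $\Omega\cap\mathrm{Mono}(K)$ has been deleted, for some $K$ with $|K|\le w$. However, the total probability deleted is at most
$$L\,(n^2+1)^{2w}\,\varepsilon\ <\ 2^wn^{5w}n^{-6w}\ =\ (2/n)^w\ <\ \frac{2^{-w}}{n+1}.$$
This contradicts (9). Hence $L\ge2^w$, and $s=2^{\Omega(w)}$. □

### A.2 Proof of Corollary 2

Use Boolean features $a_v,y_e,r_e,r_e'$ and $z$. For each vertex $v$ and each edge $e=uv$ with $u\in U$, put
$$g_v=1-\sum_{e\ni v}y_e,\qquad d_e=a_u-a_v-r_e+r_e'.$$
Define
$$G=\sum_v\eta_va_v-\sum_er_ey_e-\sum_vg_v^2-\sum_ed_e^2.$$
Since $g_v$ and $d_e$ are integers,
$$\sum_v\eta_va_v=\sum_v\eta_va_vg_v+\sum_ey_e(d_e+r_e-r_e')\le\sum_vg_v^2+\sum_ed_e^2+\sum_er_ey_e.$$
Thus $G\le0$ everywhere. With $\theta=\lfloor\delta\rfloor+1$, the score $c=\theta(2G+2z-3)$ is therefore everywhere negative.

Expand the squares and compute each resulting term by its own tree of depth at most two. This gives $m=\Theta(n^3)$ trees with integer leaves of magnitude $O(\theta)$, so the encoding is unsatisfiable. Let $E_e$ be the tree for the term in $r_ey_e$. It tests $r_e$ first, and tests $y_e$ only if $r_e=1$.

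Given $M$ and $a\in\Omega$, let $y$ be the indicator of $M$, and set $r_e=a_u(1-a_v)$ and $r_e'=(1-a_u)a_v$. Then all $g_v$ and $d_e$ vanish. Set $z=1$ in the first copy and $z=0$ in the second. Obtain $\rho(M,a)$ from the honest assignment by running every $E_e$, in both copies, as if $y_e$ were $0$.

The node variables of $E_e$ now depend only on $a$. No other tree tests both a feature determined by $M$ and a feature determined by $a$, so (a) holds. The selected leaves sum to $\theta$ in the first copy and to $-\theta$ in the second, so (b) holds. The run of $E_e$ changes only when $r_e=y_e=1$, in which case $e\in M$ is bichromatic, so (c) holds. Lemma 2 gives length $2^{\Omega(w)}=2^{m^{1/9-o(1)}}$. □
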